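\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\title{Learning and Planning Gittins Indices with Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the time needed to estimate all
Gittins indices of a Markov chain from samples. For a chain with $N$ states
and effective horizon $H$, our planning algorithm returns every index to
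accuracy $\epsilon$ using $\tilde O(NH/\epsilon^2)$ time and simulated
transitions and $O(N)$ memory. A lower bound shows that this is optimal. We
also give a learning algorithm with no parameters that converges to all the
indices from a single stream of experience, in linear memory and constant
amortized time per transition. Earlier convergent model-free algorithms use
quadratic memory and linear time per transition. Both algorithms treat an
index as the reward rate of an option, and both apply Wan, Naik, and Sutton's
idea of scaling an option's update by its estimated length.
\end{abstract}

\section{Introduction}

In a Markovian bandit problem, an agent repeatedly chooses which of several
Markov chains to advance. The problem has a well-known solution. Each state of
each chain is assigned a number, its \textit{Gittins index}, and it is optimal
to advance a chain whose current state has the largest index (Gittins 1979).
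The same indices solve problems in scheduling and search (see Scully \&
Terenin 2025). To follow the index policy, the agent needs the indices of
\textit{all} states. This paper is about the cost of obtaining them from
sampled transitions.

Existing \textit{learning} algorithms give each state a control problem of its
own. Katehakis and Veinott (1987) showed that the index of a state can be read
from a Markov decision process (MDP) in which the agent may restart from that
state, and Duff (1995) ran Q-learning on all $N$ of these MDPs at once. The
later algorithms QWI (Robledo et al.\ 2022) and QGI (Dhankhar, Mishra, \&
Bodas 2024) also keep one value table for each reference state. QGI was
designed to reduce the memory and running time of its predecessors, but it
still stores $\Theta(N^2)$ numbers and spends $\Theta(N)$ time on each
transition.

Existing \textit{planning} algorithms, which have a model or a simulator, have
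a similar overhead. Exact methods take $O(N^3)$ or $O(N^{2.53})$ time
(Varaiya, Walrand, \& Buyukkoc 1985, Ni\~no-Mora 2007, Gast, Gaujal, \& Khun
2023). For accuracy $\epsilon\le 1/H$ and discount factor $1-1/H$, applying
Sidford et al.'s (2018) sampling-based solver to the $N$ restart problems
takes $\tilde O(N^2H/\epsilon^2)$ time. Applying it instead to one stopping
problem for each point of an $\epsilon$-grid of candidate indices takes
$\tilde O(NH^3/\epsilon^3)$ time. Bounds for a single MDP have continued to
improve (e.g., Jin et al.\ 2024, Zurek \& Chen 2026), but these reductions
multiply the running time by $N$ or by $1/\epsilon$ whichever solver is used.
As far as we know, it has remained open whether this overhead is necessary,
either for learning or for planning.

We show that it is not. Our starting point is Wan, Naik, and Sutton's (2021)
work on options in average-reward MDPs, which does not consider bandits or
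indices. Building on Schweitzer (1971), they divide the update made at the end
of an option by an estimate of the option's expected length. This is relevant
here because a Gittins index is the reward rate of an option, namely the one
that runs until it meets a state whose index is no larger. Any vector of
estimated indices defines such options. They are nested along a trajectory, so
one trajectory executes all of them together.

Our first contribution is \textit{inter-option index learning}, which applies
the length-scaled update to these options. It stores $O(N)$ numbers, takes
constant amortized time per transition, and converges almost surely. Our
second and main contribution is \textit{inter-option index planning}, which
finds all indices in $\tilde O(NH/\epsilon^2)$ time and $O(N)$ memory for
every $\epsilon\in(0,1/2]$, with no additive burn-in term. Here the scaling
saves a factor of $H$. A variant has a corresponding guarantee on a single
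stream of experience. Finally, we show that $\Omega(NH/\epsilon^2)$
transitions are necessary. For discounted chains, a \emph{sample} bound of
this order is what the restart formulation and the minimax theory of MDPs
(Azar, Munos, \& Kappen 2013) would lead one to expect. What is new is that
the running time is no larger and the memory is linear.

\section{Problem Setting}
\label{sec:setting}

Indices are defined separately for each chain, so we consider one chain. It
has a finite set $\calS$ of $N$ states and a terminal state $\perp$. From
$S_t\in\calS$ it generates a reward $R_{t+1}\in[0,1]$ and a next state
$S_{t+1}$, with an unknown joint distribution that depends only on $S_t$. An
\textit{episode} ends at the first time $T$ with $S_T=\perp$. We write
$\bbE_s$ for expectation given $S_0=s$, and we assume the following
throughout.

\begin{assumption}\label{assu:horizon}
There is a finite $H$ such that $\bbE_s[T]\le H$ for all $s\in\calS$.
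\end{assumption}

The \textit{Gittins index} of $s$ is
\begin{align}\label{eq:index}
  \nu_*(s)\doteq\sup_{1\le\tau\le T}
  \frac{\bbE_s\big[\sum_{t<\tau}R_{t+1}\big]}{\bbE_s[\tau]}\in[0,1],
\end{align}
where $\tau$ ranges over stopping times. For a charge $z\in\bbR$ per step,
let $q_z(s)\doteq\sup_{1\le\tau\le T}\bbE_s[\sum_{t<\tau}(R_{t+1}-z)]$ and
$q_z(\perp)\doteq0$. Because $1\le\bbE_s[\tau]\le H$, the sign of $q_z(s)$ is
the sign of $\nu_*(s)-z$. The Bellman equation of optimal stopping reads
\begin{align}\label{eq:bellman}
  q_z(s)=\bbE_s\big[R_1-z+q_z(S_1)^+\big],\qquad y^+\doteq\max(y,0).
\end{align}

\textbf{Note:} A continuing chain with discount factor $\gamma$ is the case
$H=1/(1-\gamma)$. After each transition, the agent declares the episode over
with probability $1-\gamma$ and begins the next episode in the current state.
Then \eqref{eq:index} is the usual discounted index.

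We use a simple family of options (Sutton, Precup, \& Singh 1999). For
$A\subseteq\calS$, option $(s,A)$ makes one transition from $s$ and then
continues for as long as the state is in $A$. An execution produces a total
reward $\hat R$, a length $\hat L$, and a final state $\hat S$. Let
$r(s,A)\doteq\bbE[\hat R]$ and $l(s,A)\doteq\bbE[\hat L]\in[1,H]$. For a
vector $x\in\bbR^{\calS}$, the \textit{$x$-option} of $s$ is the option with
$A=\{s':x(s')>x(s)\}$.

In the \textit{learning} problem, the agent observes a stream of episodes
whose start states may depend on the past. In the \textit{planning} problem,
it may ask a simulator for a transition from any state. We count arithmetic
operations, coin tosses, and transitions at unit cost, and we measure memory
in stored numbers.

\section{Inter-Option Index Learning Algorithm}
\label{sec:learning}

We first explain how one trajectory executes the $x$-options of all the states
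it visits. The agent keeps the running options on a stack. An entry holds a
starting state, a starting time, and the cumulative reward at that time. Put
$x(\perp)\doteq-\infty$. On arriving in a state $s'$, the agent pops every
entry whose state $s$ has $x(s)\ge x(s')$. These are exactly the options that
end now, and their $\hat R$ and $\hat L$ are obtained by subtraction. It then
pushes $s'$, unless $s'=\perp$. The values of $x$ increase strictly up the
stack, so the entries to be popped are on top and there are never more than
$N$ entries. Each transition causes at most one push, so the amortized time
per transition is constant.

\textit{Inter-option index learning} keeps an index estimate $\nu(s)$, a
length estimate $L(s)$, and a count $k(s)$ for each state. Initially $\nu$ is
arbitrary in $[0,1]^{\calS}$ and $L=k=0$. During an episode, $\nu$ is held
fixed and the stack is run with $x=\nu$. When the episode ends, each state $s$
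that it visited is updated with the option begun at the first visit:
\begin{align}
  k(s)&\gets k(s)+1,\qquad
  L(s)\gets L(s)+\frac{\hat L-L(s)}{k(s)},\label{eq:learnL}\\
  \nu(s)&\gets\nu(s)+\frac1{k(s)}\cdot
  \frac{\hat R-\nu(s)\hat L}{L(s)}.\label{eq:learnnu}
\end{align}
Update \eqref{eq:learnnu} has the form of Wan et al.'s (2021) length-scaled
update of the reward rate, with one rate for each state. Its effect is to make
$\nu(s)$ the total reward of the recorded options divided by their total
length.

\begin{theorem}[Convergence of index learning]\label{thm:learning}
Suppose there is a $p>0$ such that, given the earlier episodes, each episode
visits each given state with probability at least $p$. Then:
\begin{enumerate}\itemsep0pt
\item inter-option index learning (\ref{eq:learnL}--\ref{eq:learnnu})
converges almost surely, $\nu$ to $\nu_*$;
\item if the indices are distinct, then the error of $\nu(s)$ after its $k$th
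update, multiplied by $\sqrt k$, converges in distribution to a centered
normal with variance at most $2H/l_*(s)$, where $l_*(s)\ge1$ is the expected
length of the $\nu_*$-option of $s$.
\end{enumerate}
\end{theorem}

The condition holds for a single trajectory of an irreducible discounted
chain. Part~1 allows tied indices. The difficulty is that the options depend
on the order of the estimates, so the expected update jumps whenever two
estimates cross. The proof, in Appendix~\ref{app:learning}, uses the squared
error
\begin{align}\label{eq:loss}
  \Phi(x)\doteq\frac12\sum_{s\in\calS}\bbE_s\Big[\sum_{t<T}
  \big(R_{t+1}-m_t\big)^2\Big],\qquad m_t\doteq\min_{t'\le t}x(S_{t'}),
\end{align}
and shows that it decreases along the limiting dynamics even while several
estimates move together. For $x=\nu_*$, the running minimum $m_t$ is Weber's
(1992) prevailing charge (see also Bank \& El Karoui 2004). A related
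objective for threshold policies underlies Nakhleh and Hou's (2022)
actor-critic method.

\textbf{Remark:} Where the entries of $x$ are distinct, $\Phi$ is quadratic
with a diagonal Hessian. Its Newton direction at $s$ is
$\bbE[\hat R-x(s)\hat L]/\bbE[\hat L]$. Thus dividing by the expected length
turns a gradient step into a Newton step.

\section{Inter-Option Index Planning Algorithm}
\label{sec:planning}

We now turn to finite-sample guarantees. Our planning algorithm runs a binary
search for every index at the same time. It keeps a guess $\lambda(s)$ for
each state, and we call the states that share a guess a \textit{bucket}. One
stage of the search decides, for every $s$, whether $\nu_*(s)$ is above or
below $\lambda(s)$.

For one bucket, this is a stopping problem with charge $\lambda(s)$. Earlier
stages have already shown that it is right to continue in higher buckets and
to stop in lower ones. Decisions are therefore needed only within the bucket,
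and the $\lambda$-options lead from one decision to the next. The problems of
all the buckets together have $N$ decision states. The same kind of division
is used for parametric minimum cuts (Gallo, Grigoriadis, \& Tarjan 1989,
Hochbaum 2001).

The obvious way to solve these problems is to execute every state's option
equally often. But a short option may need about $H/\epsilon^2$ executions,
and a long one costs up to $H$ transitions per execution. The total would be
of order $NH^2/\epsilon^2$. We instead scale each option's update by the
inverse of its estimated length $L(s)\ge1$, and we do so by making the update
less often. A \textit{scaled sample} at $s$ is
\begin{align}\label{eq:scaled}
  (\hat R,\hat L,\hat S)\doteq
  \begin{cases}
    \text{an execution of the $\lambda$-option of $s$}
      &\text{with probability }1/L(s),\\
    (0,0,s)&\text{otherwise.}
  \end{cases}
\end{align}
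This is a sampled form of Schweitzer's (1971) transformation, with an
estimated length as in Wan et al.\ (2021). It does not change the solution of
the stopping problem, and it costs $O(1)$ transitions on average.

Given $H$ and $\epsilon,\delta\in(0,1/2]$, set
\begin{align}\label{eq:params}
  K\doteq\Big\lceil\log_2\frac1\epsilon\Big\rceil,\quad
  \Delta\doteq2^{-K-1},\quad
  m\doteq\lceil4H\iota\rceil,\quad
  b\doteq\frac{96H\iota^2}{\Delta},\quad
  J\doteq\Big\lceil\frac{1600H\iota^2}{\Delta^2}\Big\rceil,
\end{align}
where $\iota$ is the least positive integer for which
$KN(2J+5)e^{-\iota}\le\delta$. Thus $\Delta\ge\epsilon/4$ and
$\iota=O(\log(NH/(\epsilon\delta)))$. \textit{Inter-option index planning}
starts with $\lambda\equiv1/2$, performs the following stage for
$k=1,\dots,K$, and returns $\lambda$.

\begin{enumerate}
\item \textit{Estimate lengths.} For each $s$, execute its $\lambda$-option
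repeatedly until the total length is at least $m$. Let $L(s)$ be $m$ divided
by the number of executions.
\item \textit{Accumulate.} Set $Y_0\equiv-b$ and $Z_0\equiv D_0\equiv0$. In
each round $j=1,\dots,J$, draw two independent scaled samples at each $s$.
Let $G_j(s)$ be the average, over the two, of
\begin{align}\label{eq:target}
  \hat R-\lambda(s)\hat L+
  \bbI\{\lambda(\hat S)=\lambda(s)\}\,D_{j-1}(\hat S),
\end{align}
where the last term is zero if $\hat S=\perp$. Then update, componentwise,
\begin{align}\label{eq:YZD}
  Y_j\doteq Y_{j-1}+G_j,\qquad
  Z_j\doteq\max(Z_{j-1},Y_j),\qquad
  D_j\doteq Z_j-Z_{j-1}.
\end{align}
\item \textit{Bisect.} Increase $\lambda(s)$ by $2^{-k-1}$ if $Z_J(s)>0$, and
decrease it by $2^{-k-1}$ otherwise.
\end{enumerate}

Here $Z_j/j$ plays the role of the value of the stopping problem. Only the
\textit{increments} of $Z$ are sampled, as in the recursive variance reduction
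of Jin et al.\ (2024) and of Lee, Bravo, and Cominetti (2025).

\begin{theorem}[Complexity of index planning]\label{thm:planning}
With probability at least $1-\delta$, inter-option index planning returns
$\lambda$ with $\norm{\lambda-\nu_*}_\infty\le\epsilon$. It stores $O(N)$
numbers. Its expected running time and its expected number of simulated
transitions are both
\[
  O\Big(\frac{NH}{\epsilon^2}\,\log\frac1\epsilon\,
  \log^2\frac{NH}{\epsilon\delta}\Big).
\]
\end{theorem}

No gap between the indices is assumed. The proof is in
Appendix~\ref{app:planning}. It splits the sampling error at each state into
two parts. One part is proportional to the option's expected length, and so
amounts to a small change in the charge. The other part telescopes, as in
Azar et al.'s (2013) total-variance argument.

\textbf{Remark:} Two details of Step~2 make the second part telescope.
Averaging two samples lowers the second moment by half the variance, so the
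sums of $D_j^2$ account for all the variance. The running maximum keeps $D_j$
nonnegative, so those sums are bounded by a multiple of $Z_j$.

The algorithm can also be run on a stream of experience. We skip Step~1 and
take $L\equiv1$. Each round restarts the stack of Section~\ref{sec:learning},
with $x=\lambda$, from the current state. The round uses the first two options
begun at each state and ends when all of these have finished. To measure the
amount of experience, we cut the stream into consecutive \textit{sweeps}, each
ending as soon as it contains a transition out of every state. For a single
trajectory, the length of a sweep is a cover time.

\begin{theorem}[Finite-sample learning from one stream]\label{thm:stream}
Suppose that every state is almost surely visited infinitely often. The stream
variant stops within $3KJ=\tilde O(H/\epsilon^2)$ sweeps, stores $O(N)$
numbers, and takes constant amortized time per transition. With probability at
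least $1-\delta$, it returns $\lambda$ with
$\norm{\lambda-\nu_*}_\infty\le\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:stream}.

\section{Lower Bound for Learning and Planning}
\label{sec:lower}

Apart from logarithmic factors, the two preceding bounds cannot be improved,
even with unlimited computation and memory. This follows from a standard
change of measure, given in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $N\ge3$, $H\ge2$, $\epsilon\le1/16$, and $\delta\le1/4$. Consider an
algorithm that, on every $N$-state chain with discount factor $1-1/H$, stops
almost surely and returns all indices to accuracy $\epsilon$ with probability
at least $1-\delta$. There is such a chain with $N-2$ states from each of
which the algorithm observes, in expectation, at least
\[
  \frac{H-1}{128\,\epsilon^2}\,\log\frac1{2.4\,\delta}
\]
transitions.
\end{theorem}

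Thus planning needs $\Omega(NH/\epsilon^2)$ transitions, and hence that much
time. In the chain used in the proof, the $N-2$ states occur only at the start
of an episode. If the start states cycle through $\calS$, each sweep contains
$O(1)$ visits to each of them, so learning needs $\Omega(H/\epsilon^2)$
sweeps.

\section{Conclusions, Limitations, and Future Work}

We have shown that the time and sample complexities of estimating all Gittins
indices with a simulator are both $\tilde\Theta(NH/\epsilon^2)$, and that
linear memory suffices to attain them. We have also shown that the indices can
be learned from one stream with the same order of memory and amortized time
per step as tabular TD(0). The main algorithmic step is to replace $N$
separate control problems by $N$ nested options. Scaling by estimated lengths
then gives a Newton step in learning and the optimal allocation of samples in
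planning.

The results have several limitations. We have no finite-sample bound for the
simple algorithm (\ref{eq:learnL}--\ref{eq:learnnu}). The algorithms of
Section~\ref{sec:planning} need to know $H$, and we have not optimized their
constants or logarithmic factors. Their cost is polynomial in $1/\epsilon$, so
exact methods remain preferable when the model is known and high precision is
required. The paper is theoretical, and we have not run experiments.

Two extensions seem worth pursuing. The error \eqref{eq:loss} makes sense for
any parameterized index function and involves no bootstrapping, which may make
it useful with function approximation. It would also be valuable to have
comparable results for the Whittle indices of restless bandits (see
Avrachenkov \& Borkar 2022). Our argument does not cover them, because a
passive arm keeps moving and different buckets then need different
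trajectories.

\section*{References}
\def\hangin{\hangindent=0.2in}

\hangin Avrachenkov, K. E., \& Borkar, V. S. (2022). Whittle Index Based
Q-learning for Restless Bandits with Average Reward. \emph{Automatica}.

\hangin Azar, M. G., Munos, R., \& Kappen, H. J. (2013). Minimax PAC Bounds on
the Sample Complexity of Reinforcement Learning with a Generative Model.
\emph{Machine Learning}.

\hangin Bank, P., \& El Karoui, N. (2004). A Stochastic Representation Theorem
with Applications to Optimization and Obstacle Problems. \emph{Annals of
Probability}.

\hangin Dhankhar, H., Mishra, K., \& Bodas, T. (2024). Tabular and Deep
Reinforcement Learning for Gittins Index. \emph{ArXiv:2405.01157}.

\hangin Duff, M. O. (1995). Q-Learning for Bandit Problems.
\emph{International Conference on Machine Learning}.

\hangin Gallo, G., Grigoriadis, M. D., \& Tarjan, R. E. (1989). A Fast
Parametric Maximum Flow Algorithm and Applications. \emph{SIAM Journal on
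Computing}.

\hangin Gast, N., Gaujal, B., \& Khun, K. (2023). Testing Indexability and
Computing Whittle and Gittins Index in Subcubic Time. \emph{Mathematical
Methods of Operations Research}.

\hangin Gittins, J. C. (1979). Bandit Processes and Dynamic Allocation
Indices. \emph{Journal of the Royal Statistical Society, Series B}.

\hangin Hochbaum, D. S. (2001). An Efficient Algorithm for Image Segmentation,
Markov Random Fields and Related Problems. \emph{Journal of the ACM}.

\hangin Jin, Y., Karmarkar, I., Sidford, A., \& Wang, J. (2024). Truncated
Variance Reduced Value Iteration. \emph{Advances in Neural Information
Processing Systems}.

\hangin Katehakis, M. N., \& Veinott, A. F. (1987). The Multi-Armed Bandit
Problem: Decomposition and Computation. \emph{Mathematics of Operations
Research}.

\hangin Kaufmann, E., Capp\'e, O., \& Garivier, A. (2016). On the Complexity
of Best-Arm Identification in Multi-Armed Bandit Models. \emph{Journal of
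Machine Learning Research}.

\hangin Lee, J., Bravo, M., \& Cominetti, R. (2025). Near-Optimal Sample
Complexity for MDPs via Anchoring. \emph{International Conference on Machine
Learning}.

\hangin Nakhleh, K., \& Hou, I.-H. (2022). DeepTOP: Deep Threshold-Optimal
Policy for MDPs and RMABs. \emph{Advances in Neural Information Processing
Systems}.

\hangin Ni\~no-Mora, J. (2007). A $(2/3)n^3$ Fast-Pivoting Algorithm for the
Gittins Index and Optimal Stopping of a Markov Chain. \emph{INFORMS Journal on
Computing}.

\hangin Robledo, F., Borkar, V., Ayesta, U., \& Avrachenkov, K. (2022). QWI:
Q-learning with Whittle Index. \emph{ACM SIGMETRICS Performance Evaluation
Review}.

\hangin Schweitzer, P. J. (1971). Iterative Solution of the Functional
Equations of Undiscounted Markov Renewal Programming. \emph{Journal of
Mathematical Analysis and Applications}.

\hangin Scully, Z., \& Terenin, A. (2025). The Gittins Index: A Design
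Principle for Decision-Making Under Uncertainty. \emph{ArXiv:2506.10872}.

\hangin Sidford, A., Wang, M., Wu, X., Yang, L. F., \& Ye, Y. (2018).
Near-Optimal Time and Sample Complexities for Solving Markov Decision
Processes with a Generative Model. \emph{Advances in Neural Information
Processing Systems}.

\hangin Sutton, R. S., Precup, D., \& Singh, S. (1999). Between MDPs and
Semi-MDPs: A Framework for Temporal Abstraction in Reinforcement Learning.
\emph{Artificial Intelligence}.

\hangin Varaiya, P., Walrand, J., \& Buyukkoc, C. (1985). Extensions of the
Multiarmed Bandit Problem: The Discounted Case. \emph{IEEE Transactions on
Automatic Control}.

\hangin Wan, Y., Naik, A., \& Sutton, R. S. (2021). Average-Reward Learning
and Planning with Options. \emph{Advances in Neural Information Processing
Systems}.

\hangin Weber, R. (1992). On the Gittins Index for Multiarmed Bandits.
\emph{Annals of Applied Probability}.

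\hangin Zurek, M., \& Chen, Y. (2026). Bellman Residual Bracketing: Resolving
the Sample Complexity of Discounted and Average-Reward RL.
\emph{ArXiv:2611.19566}.

\newpage
\appendix
\numberwithin{equation}{section}

\section{Formal Results and Proofs}

The first subsection contains two general lemmas. Each of the remaining four
proves one theorem of the main text. Inequalities, squares, and positive parts
of vectors are taken componentwise.

\subsection{Option Lengths and Residuals}

The first lemma is a form of Kac's moment bound.

\begin{lemma}\label{lem:moments}
For every state $s$, stopping time $\tau\le T$, and integer $k\ge1$,
\[
  \bbE_s[\tau^k]\le k!\,H^{k-1}\,\bbE_s[\tau],
  \qquad
  \bbE_s\big[e^{\tau/(2H)}\big]\le1+\bbE_s[\tau]/H\le2.
\]
\end{lemma}

\begin{proof}
We have
$\tau^k\le k!\sum_{0\le t_1\le\dots\le t_k}\bbI\{t_1<\tau,\ t_k<T\}$. Given
the history up to time $t$, the sum $\sum_{t'\ge t}\bbI\{t'<T\}$ has
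expectation at most $H\,\bbI\{t<T\}$. Summing out $t_k,\dots,t_2$ in turn
gives the first bound. The second follows from the exponential series.
\end{proof}

For $x\in\bbR^{\calS}$, let $A_x^+(s)\doteq\{s':x(s')\ge x(s)\}$ and define
the \textit{residual}
\[
  g_x(s)\doteq r\big(s,A^+_x(s)\big)-x(s)\,l\big(s,A^+_x(s)\big).
\]
Call $t<T$ a \textit{record time} if $t=0$ or $m_t<m_{t-1}$, with $m_t$ as in
\eqref{eq:loss}. A state occurs at no more than one record time. Let
$h_x(s_0,s)$ be the probability that $s$ occurs at a record time when
$S_0=s_0$. Then $h_x(s,s)=1$ and $\sum_sh_x(s_0,s)\le H$.

The record times cut an episode into pieces. A piece that starts in $s$ is an
execution of option $(s,A_x^+(s))$, and $m_t=x(s)$ throughout it. By the strong
Markov property, for any function $f$ on the values of $x$,
\begin{align}\label{eq:records}
  \bbE_{s_0}\Big[\sum_{t<T}(R_{t+1}-m_t)f(m_t)\Big]
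  =\sum_sh_x(s_0,s)\,g_x(s)\,f(x(s)).
\end{align}

\begin{lemma}\label{lem:residual}
For every $x\in\bbR^{\calS}$,
$\norm{x-\nu_*}_\infty\le2H\norm{g_x}_\infty$.
\end{lemma}

\begin{proof}
Option $(s,A_x^+(s))$ defines one of the stopping times in \eqref{eq:index},
so $\nu_*(s)\ge x(s)-\abs{g_x(s)}$.

For the other direction, let $V(s)\doteq\bbE_s[\sum_{t<T}R_{t+1}]$ and
$W(s)\doteq\bbE_s[\sum_{t<T}m_t]$, both zero at $\perp$. Taking $f\equiv1$ in
\eqref{eq:records} gives $\norm{V-W}_\infty\le H\norm{g_x}_\infty$. Let
$1\le\tau\le T$ be a stopping time. We have $m_t\le x(S_0)$, and restarting
the running minimum at time $\tau$ can only increase it. Hence
$W(s)\le x(s)\bbE_s[\tau]+\bbE_s[W(S_\tau)]$, and
\[
  \bbE_s\Big[\sum_{t<\tau}R_{t+1}\Big]=V(s)-\bbE_s[V(S_\tau)]
  \le x(s)\bbE_s[\tau]+2H\norm{g_x}_\infty.
\]
Divide by $\bbE_s[\tau]\ge1$ and take the supremum over $\tau$.
\end{proof}

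\subsection{Theorem~\ref{thm:learning}}
\label{app:learning}

We first study the limiting dynamics. Call a set $A$ \textit{admissible} for
$(x,s)$ if $\{s':x(s')>x(s)\}\subseteq A\subseteq A_x^+(s)$.

\begin{lemma}\label{lem:flow}
Let $\xi\mapsto x_\xi$ be a Lipschitz map from $\bbR$ to $[0,1]^{\calS}$.
Suppose that for almost every $\xi$ and every $s$,
\begin{align}\label{eq:flow}
  \dot x_\xi(s)=a(s)\sum_A\pi(A\mid s)\big(r(s,A)-x_\xi(s)\,l(s,A)\big),
\end{align}
where $a(s)\in[p/H,1/p]$, $\pi(\cdot\mid s)$ is a distribution on the sets
admissible for $(x_\xi,s)$, and both may depend on $\xi$. Then $x_\xi=\nu_*$
for all $\xi$.
\end{lemma}

\begin{proof}
The derivative of a Lipschitz function vanishes almost everywhere on its zero
set. So for almost every $\xi$, \eqref{eq:flow} holds and equal components of
$x_\xi$ have equal derivatives. Fix such a $\xi$ and drop it from the
notation. We can write $\dot x(s)=f(x(s))$ for some function $f$, and then
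$m_t$ has derivative $f(m_t)$. As a function of $x$, $\Phi$ is a quadratic
polynomial in the minima of $x$ over the nonempty subsets of $\calS$, so we
may differentiate it term by term. By \eqref{eq:records},
\begin{align}\label{eq:dPhi}
  \frac{d}{d\xi}\Phi(x)=-\sum_{s_0,s}h_x(s_0,s)\,g_x(s)\,\dot x(s).
\end{align}

We next show that $g_x(s)$ is a positive multiple of $\dot x(s)$. Let $A$ be
admissible for $(x,s)$. Option $(s,A_x^+(s))$ consists of option $(s,A)$,
followed by option $(s',A_x^+(s'))$ if the former ends in a state $s'$ with
$x(s')=x(s)$. Let $\Pi(s,s')$ be the probability of ending in such an $s'$
when $A\sim\pi(\cdot\mid s)$, and let $\Pi(s,s')\doteq0$ if $x(s')\ne x(s)$.
Averaging over $A$ and using \eqref{eq:flow},
\[
  g_x(s)=\dot x(s)/a(s)+\sum_{s'}\Pi(s,s')\,g_x(s').
\]
Each option uses at least one transition of an episode, so the row sums of
$\sum_{i\ge0}\Pi^i$ lie in $[1,H]$. Moreover, $\Pi$ connects only states with
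the same value of $\dot x$. Solving for $g_x$ therefore gives
\[
  g_x(s)=\kappa(s)\,\dot x(s),\qquad
  \kappa\doteq\sum_{i\ge0}\Pi^i(1/a),\qquad p\le\kappa(s)\le H^2/p.
\]
So every summand $h_xg_x\dot x$ in \eqref{eq:dPhi} is nonnegative. Keeping
those with $s_0=s$ and applying Lemma~\ref{lem:residual},
\begin{align}\label{eq:descent}
  \frac{d}{d\xi}\Phi(x_\xi)\le-\frac{p}{H^2}\norm{g_{x_\xi}}_\infty^2
  \le-\frac{p}{4H^4}\norm{x_\xi-\nu_*}_\infty^2.
\end{align}

The function $\Phi$ is bounded and Lipschitz on $[0,1]^{\calS}$, so
$\int_{\bbR}\norm{x_\xi-\nu_*}_\infty^2\,d\xi$ is finite. Since $x_\xi$ is
Lipschitz, it tends to $\nu_*$ both as $\xi\to\infty$ and as $\xi\to-\infty$.
Then $\Phi(x_\xi)$ has the same limit at both ends, and \eqref{eq:descent}
shows that the integral is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Let $\nu_n$ be the estimate after $n$ episodes. Let $C_n(s)$ and
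$\Lambda_n(s)$ be the total reward and total length of the options recorded
for $s$ by then. Once $s$ has been visited, $\nu_n(s)=C_n(s)/\Lambda_n(s)$.
Let $(s,A_n(s))$ be the $\nu_{n-1}$-option of $s$, let $p_n(s)\in[p,1]$ be the
conditional probability that episode $n$ visits $s$, and put
\[
  w_n(s,A)\doteq\sum_{i\le n}p_i(s)\,\bbI\{A_i(s)=A\}.
\]
By the strong Markov property, $C_n(s)-\sum_Aw_n(s,A)r(s,A)$ and
$\Lambda_n(s)-\sum_Aw_n(s,A)l(s,A)$ are martingales. Their increments have
bounded second moments by Lemma~\ref{lem:moments}, so both are $o(n)$ almost
surely. Fix a sample path on which this holds for all $s$.

Take any sequence of episode numbers tending to infinity. By the
Arzel\`a--Ascoli theorem, it has a subsequence $(n_i)$ along which
$w_{\lfloor n_iy\rfloor}/n_i$ converges to a limit $\omega_y$, locally
uniformly in $y\ge0$. Each component of $\omega$ is nondecreasing and
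Lipschitz, $\omega_0=0$, and $\sum_A\dot\omega_y(s,A)\in[p,1]$ almost
everywhere. It follows that, locally uniformly in $y>0$,
\[
  \nu_{\lfloor n_iy\rfloor}(s)\to\bar\nu_y(s)\doteq
  \frac{\sum_A\omega_y(s,A)\,r(s,A)}{\sum_A\omega_y(s,A)\,l(s,A)},
\]
where the denominator lies in $[py,Hy]$.

Suppose $A$ is not admissible for $(\bar\nu_y,s)$. Then $A$ omits a state that
is strictly higher than $s$ under $\bar\nu_y$, or contains one that is
strictly lower. Strict inequalities persist under small perturbations. So for
large $i$, we have $A_n(s)\ne A$ whenever $n/n_i$ is in a fixed neighborhood
of $y$, and hence $\dot\omega_y(s,A)=0$. Differentiating the ratio gives,
almost everywhere,
\[
  y\,\frac{d}{dy}\bar\nu_y(s)=\frac{y}{\sum_A\omega_y(s,A)\,l(s,A)}
  \sum_A\dot\omega_y(s,A)\big(r(s,A)-\bar\nu_y(s)\,l(s,A)\big).
\]
Thus $x_\xi\doteq\bar\nu_{\exp(\xi)}$ satisfies \eqref{eq:flow} and is
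Lipschitz. By Lemma~\ref{lem:flow}, $\nu_{n_i}\to\bar\nu_1=\nu_*$. Every
subsequence of $(\nu_n)$ therefore has a further subsequence converging to
$\nu_*$, which proves Part~1.

For Part~2, consider the $\nu_*$-options begun at the first visits to $s$ in
the episodes that visit $s$. Their outcomes $(\hat R,\hat L)$ are independent
and identically distributed. If the indices are distinct, Part~1 implies that
almost surely all but finitely many of them are the outcomes that the
algorithm records. So after $k$ updates, $\nu(s)$ is almost surely within
$O(1/k)$ of the ratio of their first $k$ rewards to their first $k$ lengths.
In particular, $\bbE[\hat R-\nu_*(s)\hat L]=0$. The central limit theorem
gives the limiting variance $\bbE[(\hat R-\nu_*(s)\hat L)^2]/l_*(s)^2$. The
numerator is at most $\bbE[\hat L^2]\le2Hl_*(s)$ by Lemma~\ref{lem:moments}.
\end{proof}

\subsection{Theorem~\ref{thm:planning}}
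\label{app:planning}

Fix a stage $k$ and condition on the earlier stages. For the $\lambda$-option
of $s$, define
\[
  c(s)\doteq\bbE[\hat R-\lambda(s)\hat L],\qquad
  l(s)\doteq\bbE[\hat L],\qquad
  P(s,s')\doteq\Pr(\hat S=s')\,\bbI\{\lambda(s')=\lambda(s)\}.
\]
Episodes end almost surely, so $P^i\to0$ as $i\to\infty$. Given $L$, the
corresponding quantities for a scaled sample are
\[
  c'\doteq c/L,\qquad l'\doteq l/L,\qquad
  P'\doteq I+\operatorname{diag}(1/L)(P-I).
\]
For $d\in\bbR$, let $u_d(s)\doteq q_{\lambda(s)+d}(s)^+$. Then $u_d(s)>0$ if
and only if $\nu_*(s)>\lambda(s)+d$. At stage $k$, every $\lambda(s)$ is an
odd multiple of $2^{-k}$ in $(0,1)$. We call the guesses \textit{valid} if
$\norm{\lambda-\nu_*}_\infty\le2^{-k}+\Delta$.

\begin{lemma}\label{lem:bucket}
Suppose that the guesses are valid, $L\ge1$, and $\abs d\le\Delta$. Then:
\begin{enumerate}\itemsep0pt
\item $c'-d\,l'+P'u_d\le u_d$;
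\item if $w\ge0$ and $c'-d\,l'+P'w\le w$, then $u_d\le w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s$ and put $z\doteq\lambda(s)+d$. Distinct guesses differ by at least
$2^{1-k}$, and $2^{-k}\ge2\Delta$. So $\lambda(s')>\lambda(s)$ implies
$\nu_*(s')\ge\lambda(s)+\Delta\ge z$, and hence $q_z(s')^+=q_z(s')$. Likewise,
$\lambda(s')<\lambda(s)$ implies $q_z(s')^+=0$. Unrolling \eqref{eq:bellman}
until the $\lambda$-option ends gives $q_z(s)=(c-d\,l+Pu_d)(s)$. Thus
\begin{align}\label{eq:bucket}
  u_d=(c-d\,l+Pu_d)^+.
\end{align}
For any vector $w$, we have $c'-d\,l'+P'w-w=(c-d\,l+Pw-w)/L$. Taking $w=u_d$
proves Part~1. In Part~2, the same identity gives $w\ge(c-d\,l+Pw)^+$.
Together with \eqref{eq:bucket}, this implies $(u_d-w)^+\le P(u_d-w)^+$.
Iterating and using $P^i\to0$ gives $u_d\le w$.
\end{proof}

\begin{lemma}\label{lem:length}
For each $s$, Step~1 uses at most $m+H$ transitions in expectation. Its output
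satisfies $L(s)\ge1$, $\bbE[l'(s)]\le2$, and $\Pr(l'(s)<1/4)\le e^{-\iota}$.
\end{lemma}

\begin{proof}
Let $n$ be the number of executions. Then $n\le m$, so $L(s)\ge1$. After the
$m$th transition, the option in progress lasts at most $H$ more steps in
expectation. This proves the first claim. By Wald's identity it also gives
$l(s)\bbE[n]\le m+H$, and so $\bbE[l'(s)]=l(s)\bbE[n]/m\le2$.

If $l'(s)<1/4$, then the first $n_0\doteq\lfloor m/(4l(s))\rfloor$ executions
have total length at least $m$. By Markov's inequality and
Lemma~\ref{lem:moments}, this has probability at most
$\exp(n_0l(s)/H-m/(2H))\le\exp(-m/(4H))\le e^{-\iota}$.
\end{proof}

From here on we also condition on $L$. The only property of the samples that
we use is the following.

\begin{quote}
$(*)$ Given everything before round $j$, the two samples at $s$ in round $j$
are independent and have the distribution \eqref{eq:scaled}.
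\end{quote}

Samples at different states may be dependent. Define
\[
  B\doteq2H\iota,\qquad\theta\doteq\frac{\Delta}{6B},\qquad
  M_j\doteq\sum_{i\le j}D_i^2,
\]
and note that $b=8\iota/\theta$ and $2\theta B\le1$.

\begin{lemma}\label{lem:concentration}
With probability at least $1-N(2J+4)e^{-\iota}$, for all $1\le j\le J$ we have
$0\le D_j\le B$ and
\begin{align}\label{eq:key}
  \abs{Y_j+b-jc'-P'Z_{j-1}}
  \le\theta\,(P'M_{j-1}-M_j)+\frac{j\Delta}{2}\,l'+b.
\end{align}
\end{lemma}

\begin{proof}
\textit{Bounding the increments.} Because $Y_{j-1}\le Z_{j-1}$, we have
$0\le D_j\le G_j^+$. So $D_j(s)$ is at most the average over the two samples
of $\hat L+\bbI\{\lambda(\hat S)=\lambda(s)\}D_{j-1}(\hat S)$. Let
$\phi(s)\doteq\bbE_s[e^{T/(2H)}]\in[1,2]$ and $\phi(\perp)\doteq1$. We claim
that $\bbE[e^{D_j(s)/(2H)}]\le\phi(s)$ for all $s$. This is true for $j=0$.
If it is true for $j-1$, then convexity and $(*)$ give
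\[
  \bbE\big[e^{D_j(s)/(2H)}\big]
  \le\bbE\big[e^{\hat L/(2H)}\phi(\hat S)\big]=\phi(s).
\]
The equality holds in both cases of \eqref{eq:scaled}, in the first by the
strong Markov property. By Markov's inequality and a union bound, $D_j\le B$
for all $j\le J$ except with probability $2NJe^{-\iota}$.

Now fix $s$ and a sign $\sigma\in\{-1,1\}$, and let $\eta\doteq\theta/4$. For
a sample at $s$ in round $j$, write
\[
  X\doteq\bbI\{\lambda(\hat S)=\lambda(s)\}\min\big(D_{j-1}(\hat S),B\big),
  \qquad
  C\doteq\hat R-\lambda(s)\hat L.
\]
Let $\bar X$, $\bar C$, and $\bar L$ be the averages of $X$, $C$, and $\hat L$
over the two samples. In the next two paragraphs, expectations and variances
are conditional on everything before round $j$.

\textit{The bootstrapped term.} Define
\[
  U_j\doteq\sigma\big(\bar X-\bbE[X]\big)+\theta\big(\bar X^2-\bbE[X^2]\big),
  \qquad F\doteq\sigma\bar X+\theta\bar X^2,\qquad v\doteq\Var(X).
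\]
The two samples are independent, so $\Var(\bar X)=v/2$ and
$\bbE[\bar X^2]=\bbE[X^2]-v/2$. Hence $U_j=F-\bbE[F]-\theta v/2$. As a
function of $\bar X\in[0,B]$, $F$ is $2$-Lipschitz. So $\Var(F)\le2v$ and
$\eta\abs{F-\bbE[F]}\le2\eta B\le1$. Using $e^y\le1+y+y^2$ for $\abs y\le1$,
\[
  \bbE\big[e^{\eta U_j}\big]\le\exp\big(2\eta^2v-\eta\theta v/2\big)=1.
\]

\textit{The reward term.} Define
\[
  U'_j\doteq\sigma\big(\bar C-c'(s)\big)+2\theta B\bar L-3\theta B\,l'(s),
  \qquad F'\doteq\sigma\bar C+2\theta B\bar L.
\]
Then $U'_j=F'-\bbE[F']-\theta B\,l'(s)$. Since $\abs C\le\hat L$, we have
$\abs{F'}\le2\bar L$. Lemma~\ref{lem:moments}, \eqref{eq:scaled}, and
convexity give $\bbE[\abs{F'}^i]\le2^i\,i!\,H^{i-1}l'(s)$. Because
$2\eta H\le1/2$,
\[
  \bbE\big[e^{\eta F'}\big]
  \le1+\eta\bbE[F']+l'(s)\sum_{i\ge2}(2\eta)^iH^{i-1}
  \le\exp\big(\eta\bbE[F']+8\eta^2H\,l'(s)\big).
\]
As $8\eta H=2\theta H\le\theta B$, we conclude that
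$\bbE[e^{\eta U'_j}]\le1$.

\textit{Combining the terms.} We have shown that $\exp(\eta\sum_{i\le j}U_i)$
and $\exp(\eta\sum_{i\le j}U'_i)$ are nonnegative supermartingales. Apply
Ville's inequality to both, for all $s$ and $\sigma$. Except with probability
$4Ne^{-\iota}$, all partial sums of $U$ and of $U'$ are at most
$\iota/\eta=b/2$.

Suppose that this holds and that $D_j\le B$ for all $j\le J$. Then the
truncation in $X$ has no effect, so $G_j(s)=\bar C+\bar X$,
$\bbE[X]=(P'D_{j-1})(s)$, and $\bbE[X^2]=(P'D_{j-1}^2)(s)$. Also
$D_j(s)\le\bar X+\bar L$, and both $D_j(s)$ and $\bar X$ lie in $[0,B]$. Hence
$D_j(s)^2\le\bar X^2+2B\bar L$. Therefore, at component $s$,
\[
  \sigma\big(G_j-c'-P'D_{j-1}\big)+\theta\big(D_j^2-P'D_{j-1}^2\big)
  \le U_j+U'_j+3\theta B\,l'.
\]
Summing over the rounds and using $3\theta B=\Delta/2$ gives \eqref{eq:key}.
\end{proof}

\begin{lemma}\label{lem:test}
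Suppose that the guesses are valid, $l'\ge1/4$, and the event of
Lemma~\ref{lem:concentration} occurs. Then for every $s$:
\begin{enumerate}\itemsep0pt
\item if $Z_J(s)>0$, then $\nu_*(s)>\lambda(s)-\Delta$;
\item if $Z_J(s)=0$, then $\nu_*(s)\le\lambda(s)+\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Part~1, we show by induction that $Z_j+\theta M_j\le j\,u_{-\Delta}$. This
holds for $j=0$. At a state where $D_j=0$, the left side does not change in
round $j$. At a state where $D_j>0$, we have $Z_j=Y_j$, and the upper bound on
$Y_j$ in \eqref{eq:key} gives
\begin{align*}
  Z_j+\theta M_j
  &\le j(c'+\Delta\,l')+P'(Z_{j-1}+\theta M_{j-1})\\
  &\le j\,(c'+\Delta\,l'+P'u_{-\Delta})\le j\,u_{-\Delta}.
\end{align*}
The last step is Part~1 of Lemma~\ref{lem:bucket}. So $Z_J(s)>0$ implies
$u_{-\Delta}(s)>0$, as required.

For Part~2, let $w\doteq(Z_J-\theta M_J)/J$. From $0\le D_j\le B$ we get
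$M_J\le BZ_J$, and hence $0\le w\le Z_J/J$. We also get
$Z_{J-1}-\theta M_{J-1}\ge Jw-B$. Since $Z_J\ge Y_J$ and $P'$ is
substochastic, the lower bound on $Y_J$ in \eqref{eq:key} gives
\[
  w\ge c'-\frac\Delta2\,l'+P'w-\frac{2b+B}{J}.
\]
By \eqref{eq:params}, $2b+B\le194H\iota^2/\Delta$, so
$(2b+B)/J\le\Delta/8\le\Delta\,l'/2$. Thus $w\ge c'-\Delta\,l'+P'w$, and
Part~2 of Lemma~\ref{lem:bucket} gives $u_\Delta\le w$. If $Z_J(s)=0$, then
$w(s)=0$ and so $u_\Delta(s)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planning}]
The guesses are valid at stage $1$. Suppose they are valid at stage $k$. By
Lemmas~\ref{lem:length} and \ref{lem:concentration}, the hypotheses of
Lemma~\ref{lem:test} hold except with probability $N(2J+5)e^{-\iota}$. When
they hold and $Z_J(s)>0$, we have
$\lambda(s)-\Delta\le\nu_*(s)\le\lambda(s)+2^{-k}+\Delta$. So the new guess
$\lambda(s)+2^{-k-1}$ is within $2^{-k-1}+\Delta$ of $\nu_*(s)$. The case
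$Z_J(s)=0$ is symmetric. Hence the guesses are valid at stage $k+1$. By a
union bound over the stages, with probability at least $1-\delta$ the final
error is at most $2^{-K-1}+\Delta=2^{-K}\le\epsilon$.

The algorithm stores only $\lambda$, $L$, and the current $G$, $Y$, $Z$, and
$D$. A scaled sample at $s$ uses $l'(s)$ transitions in expectation. By
Lemma~\ref{lem:length}, which does not require valid guesses, a stage uses at
most $N(m+H)+4NJ$ transitions in expectation. Its running time is at most a
constant times the sum of $NJ$ and the number of transitions. The expected
total is $O(KNJ)$, which is the stated bound.
\end{proof}

\subsection{Theorem~\ref{thm:stream}}
\label{app:stream}

\begin{proof}
The $\lambda$-option of $s$ ends no later than the next arrival in $s$ or the
end of the episode. So the first two options begun at $s$ in a round do not
overlap. They start at stopping times that are almost surely finite, and the
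strong Markov property gives $(*)$ with $L\equiv1$. Also $l'=l\ge1$.
Lemmas~\ref{lem:bucket}, \ref{lem:concentration}, and \ref{lem:test} therefore
apply, and the accuracy claim follows as in Theorem~\ref{thm:planning}.

By the third transition out of $s$ in a round, both of its options have
finished. By induction, the $i$th round overall ends by the end of sweep $3i$.
There are $KJ$ rounds. Each contains at least $2N$ transitions, which pay for
the $O(N)$ work of \eqref{eq:YZD} and of Step~3. The stack holds at most $N$
entries and takes constant amortized time per transition.
\end{proof}

\subsection{Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
The chain has a good state, a bad state, and $N-2$ test states. Every
transition ends the episode with probability $1/H$. Otherwise, the good and
bad states return to themselves, and a test state $s$ moves to the good state
with probability $p_s$ and to the bad state with probability $1-p_s$.
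Transitions out of the good state have reward $1$. All other rewards are $0$.

From a test state $s$, a stopping time with expected reward $y$ has expected
length at least $1+y$, and $y\le(H-1)p_s$. Both bounds are attained by
continuing only in the good state. Hence
\[
  \nu_*(s)=\frac{(H-1)p_s}{1+(H-1)p_s}.
\]
Let $p^0\doteq\frac{1/4}{H-1}$ and
$p^1\doteq\frac{1/4+4\epsilon}{H-1}\le\frac12$. The corresponding indices
differ by
\[
  \frac{4\epsilon}{(5/4)(5/4+4\epsilon)}\ge\frac{32}{15}\,\epsilon>2\epsilon.
\]
Write $\kl$ for the relative entropy of Bernoulli distributions. The relative
entropy between the two distributions of a transition from $s$ is at most
\[
  \kl(p^0,p^1)\le\frac{(p^1-p^0)^2}{p^1(1-p^1)}
  \le\frac{128\,\epsilon^2}{H-1}.
\]

Let chain $0$ have $p_s=p^0$ at every test state, and let chain $s$ differ
from it only in having $p_s=p^1$. Let $n_s$ be the number of transitions
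observed from $s$. By the chain rule and the data-processing inequality for
relative entropy (Kaufmann, Capp\'e, \& Garivier 2016, Lemma~1), every event
$E$ determined by the time the algorithm stops satisfies
\[
  \bbE^{(0)}[n_s]\,\kl(p^0,p^1)
  \ge\kl\big({\Pr}^{(0)}(E),{\Pr}^{(s)}(E)\big),
\]
where the superscript names the chain. Let $E$ be the event that the output
for $s$ is within $\epsilon$ of its index in chain $0$. Then
${\Pr}^{(0)}(E)\ge1-\delta$ and ${\Pr}^{(s)}(E)\le\delta$. The right side is
therefore at least $\kl(1-\delta,\delta)\ge\log(1/(2.4\,\delta))$. This gives
the stated bound for every test state of chain $0$.
\end{proof}

\end{document}
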